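\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{How liberal can the random shift test be?\\
Worst-case size and packing density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how often a random shift test can reject when two spatial processes
are independent and the shifted one is only known to be stationary. The
minus correction is usually regarded as free from liberality. We show that
its size is governed by a packing problem. For a scalar test statistic and
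shifts uniform on a centrally symmetric convex body $Q\subset\R^d$, the size
at nominal level $\alpha$ is at most $2^d\delta(Q)\alpha$, where $\delta(Q)$
is the density of the best packing by translates of $Q$. The constant is
sharp as $\alpha\to0$, already for the sample covariance and, in the plane,
for Gaussian fields. It equals $4$ for a square and $2\pi/\sqrt3$ for a disk.

We then consider all symmetric shift densities with bounded support. For
$d\ge2$, $\alpha<1/2$ and infinitely many shifts, the worst-case size is at
least $2\alpha$, with equality if and only if the characteristic function of
the shifts is non-negative. Finally, we introduce a paired correction. Like
the variance correction, it uses the whole overlap of the window with its
shift, but it needs no variance estimate. If the characteristic function of
the shifts is non-negative, its size is at most $2\alpha$ for every scalar
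statistic, window and number of shifts.
\end{abstract}

\begin{keyword}
Independence \sep Minus correction \sep Monte Carlo test \sep
Packing density \sep Positive definiteness \sep Random shift
\MSC[2020] 62G10 \sep 62M30 \sep 52C17
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper concerns tests of independence between two random fields or point
processes, each observed once in a bounded window. A random shift test
translates one process against the other and ranks the observed value of a
test statistic among the shifted values. Its appeal is that it asks for
stationarity and for no model. We want to know what stationarity alone
guarantees about its type I error.

The version with torus correction goes back to \citet{Lotwick1982}, and
\citet{Fortin2002} found that it can be liberal. \citet{Mrkvicka2021} traced
the liberality to the cracks that wrapping makes in the correlation
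structure. They proposed the variance correction, which \citet{Wi2026} proved
to be asymptotically exact for the sample covariance of mixing fields in
growing windows. The benchmark of \citet{Mrkvicka2021} is the minus
correction, which computes all statistics in one eroded window. It makes no
cracks, and they regard it as attaining the nominal level at the cost of
power. They also point out that none of the shift strategies is exactly
exchangeable. How much this remaining defect can cost appears not to have
been studied.

The answer is known for time series. \citet{Harris2020} showed that a
stationary sequence has one of its $k$ largest values on $\{-n,\dots,n\}$ at
the origin with probability at most $k/(n+1)$, and that this is sharp; see
also \citet{Yuan2024}. The level can thus be inflated by a factor of
about~$2$. The same counting argument gives the upper bound $2^d$ for convex
shift regions in $\R^d$. A factor $2$ also appears in general Monte Carlo
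testing. \citet{Ramdas2023} obtained it for averaged permutation $p$-values,
and \citet{Barber2026} proved it whenever the data and a simulated copy are
conditionally i.i.d.\ given a latent variable. This covers the minus
correction if the shift is a difference of two i.i.d.\ vectors. It does not
cover the uniform shifts on squares and disks used in practice.

We show that, for a scalar statistic and uniform shifts on a symmetric convex
body $Q$, the best constant for the minus correction is $2^d\delta(Q)$, where
$\delta(Q)$ is the translative packing density (Theorem~\ref{T:pack}). It is
approached as the level tends to zero, in the plane even by Gaussian fields
and the sample covariance (Theorem~\ref{T:gauss}). The effect is already
large at the usual level. With many shifts from a square, the worst-case size
of the 5\% test lies between $1/6$ and $1/5$.

Two further questions arise. The first is whether a guarantee requires
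discarding as much data as the minus correction does. The torus and variance
corrections offer none, but we give a paired correction which uses the same
shifted statistics as the variance correction. Its size is at most twice the
level if the shift distribution has a non-negative characteristic function
(Theorem~\ref{T:pair}). The second question is which shift distributions are
best. Among symmetric densities with bounded support in dimension $d\ge2$, no
choice brings the factor of the minus correction below $2$, and a
non-negative characteristic function is necessary as well as sufficient for
reaching it (Theorem~\ref{T:two}).

Section~\ref{S:methods} defines the tests and Section~\ref{S:size} bounds
their worst-case size. Section~\ref{S:examples} gives examples for random
fields and point patterns, and Section~\ref{S:discussion} discusses the
practical consequences. An approximation lemma is proved in the appendix.

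\section{Description of methods}\label{S:methods}

Let $\Phi$ and $\Psi$ be spatial processes on $\R^d$, observed in a compact
window $W$. Sampling locations, if there are any, are treated as part of
$\Phi$. By a \emph{null model} we mean that $\Phi$ and $\Psi$ are independent
and $\Psi$ is strictly stationary. We write $\Psi+v$ for the translate of
$\Psi$, so $(\Psi+v)(x)=\Psi(x-v)$ for a random field. The origin is $o$ and
$|\cdot|$ is volume.

A test statistic $T(\Phi,\Psi;B)$ is real-valued and depends only on the
restrictions of the processes to $B$. All statistics are assumed jointly
measurable in the data and the shift vectors.

The shifts $v_1,\dots,v_N$ are i.i.d.\ with distribution $\nu$ and
independent of the data. \emph{Throughout, $\nu$ is symmetric about $o$, has
a density, and has its support in $(-R,R)^d$ for some finite $R$.} Its
characteristic function is
$\widehat\nu(\omega)=\int\cos(\omega\cdot v)\,\nu(\mathrm{d}v)$.

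\subsection{Random shift strategies}

\subsubsection{Minus correction}

Take $W_c\subset W$ such that $W_c-v\subset W$ for $\nu$-almost all $v$. Put
$T(v)=T(\Phi,\Psi+v;W_c)$, $T_0=T(o)$ and $T_i=T(v_i)$. The $p$-value is
\begin{equation}\label{E:pN}
  p_N=\frac{1}{N+1}\Big(1+\sum_{i=1}^N\I(T_i\ge T_0)\Big).
\end{equation}

\subsubsection{Torus and variance corrections}

Both start from $T_0=T(\Phi,\Psi;W)$. The torus correction computes $T_i$ in
the rectangle $W$ after shifting $\Psi$ cyclically. The variance correction
uses the overlaps $W_v=W\cap(W+v)$ and the values
$T_i=T(\Phi,\Psi+v_i;W_{v_i})$. We consider the version recommended by
\citet{Mrkvicka2021} for the sample covariance, in which the variance is
taken to be inversely proportional to the amount of data. For fully observed
fields it applies \eqref{E:pN} to $S_i=(T_i-\overline T)|W_{v_i}|^{1/2}$,
where $v_0=o$ and $\overline T$ is the mean of $T_0,\dots,T_N$.

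\subsubsection{Paired correction}

We propose to keep the values $T_i$ of the variance correction and to give
each of them its own unshifted competitor:
\begin{equation}\label{E:pair}
  p_N=\frac{1}{N+1}\Big(1+\sum_{i=1}^N
  \I\big(T(\Phi,\Psi+v_i;W_{v_i})\ge T(\Phi,\Psi;W_{-v_i})\big)\Big).
\end{equation}
Since $W_{-v}=W_v-v$, both sides of a comparison use the same piece of
$\Psi$. It is matched once with a displaced piece of $\Phi$ and once with the
piece on which it was observed. The two windows are congruent, so no
standardization is needed. The minus correction is the special case of a
statistic that ignores the data outside $W_c$.

\subsection{Number of shifts}\label{S:N}

For the minus and paired corrections, let $p$ be the conditional probability,
given the data, that one indicator in \eqref{E:pN} or \eqref{E:pair} equals
one. Then $p_N\to p$ almost surely, and we call $p$ the \emph{ideal}
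$p$-value. For the minus correction, $p=\nu\{v:T(v)\ge T(o)\}$.

Let $\alpha\in(0,1)$ and $k=\lfloor\alpha(N+1)\rfloor$. If $k=0$, the test
never rejects. Otherwise, since the sum of the indicators is conditionally
binomial,
\begin{equation}\label{E:beta}
  \PP(p_N\le\alpha)=\PP(p\le V),
\end{equation}
where $V$ is the $k$th smallest of $N$ uniform variables independent of $p$.
Here $\E V=k/(N+1)\le\alpha$ and $\E V^2\le2\alpha^2$. This has two
consequences.
\begin{itemize}
\item[(U)] If $\PP(p\le t)\le ct$ for all $t$, then
$\PP(p_N\le\alpha)\le c\alpha$.
\item[(L)] If $\PP(p\le t)\ge ct$ for $t\le t_0$ and $\alpha(N+1)$ is an
integer, then
$\PP(p_N\le\alpha)\ge c\,\E(V-V^2/t_0)\ge c\alpha(1-2\alpha/t_0)$.
\end{itemize}
We may therefore work with $p$. The \emph{worst-case size} of the minus
correction is
\[
  s_\nu(\alpha)=\sup\PP(p\le\alpha),\qquad 0<\alpha<1,
\]
where the supremum is over all null models and all statistics.

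\section{Worst-case size}\label{S:size}

\subsection{Torus and variance corrections}\label{S:torus}

These two tests can reject almost always. Let $W=[0,1]^d$ and $R\le1$, and
let $T(\Phi,\Psi;B)$ be the covariance of the two fields at a uniform point
of $B$. Write $x^{(1)}$ for the first coordinate of $x$. Take
\[
  \Phi(x)=(x^{(1)}+U)\bmod L,\qquad \Psi(x)=(x^{(1)}+U')\bmod L,
\]
with $L>1$ and $U,U'$ independent and uniform on $[0,L]$. This is a null
model. With probability $(1-1/L)^2$ both fields are linear on $W$, and then
$T_0=1/12$.

On this event the torus correction gives $T_i=1/12-t_i(1-t_i)/2<T_0$, where
$t_i=v_i^{(1)}\bmod1$. The variance correction gives
$T_i=(1-|v_i^{(1)}|)^2/12<T_0$. As $T_0>\overline T$ and $|W_{v_i}|\le1$, it
follows that $S_i<S_0$. For large $L$, both tests thus return their smallest
possible $p$-value with probability close to one.

\subsection{Minus correction}

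All our lower bounds come from periodic patterns. Let $\av{f}$ be the mean of
a periodic function $f$ over a period cell. For Borel functions
$\tau:\R^d\to\R$ and $\rho:\R^d\to[0,1]$ with a common period lattice, put
\[
  q_{\rho,\tau}(x)=\int\rho(x+v)\,\I\big(\tau(x+v)\ge\tau(x)\big)\,
  \nu(\mathrm{d}v).
\]
If $T(v)=\tau(U+v)$ with $U$ uniform on a cell, then $p=q_{1,\tau}(U)$. The
weight $\rho$ describes a thinning of the pattern on a very fine scale. The
following lemma is proved in \ref{A:lemma}.

\begin{lemma}\label{L:periodic}
For $0<\alpha<1$,
\[
  s_\nu(\alpha)=\sup_{\rho,\tau}\av{\rho\,\I(q_{\rho,\tau}\le\alpha)}.
\]
Moreover, let $T$ be the sample covariance on any fixed set of $n\ge2$
distinct points of $W_c$. Then $s_\nu(\alpha)$ is also the supremum of
$\PP(p<\alpha)$ over pairs of independent bounded stationary random fields.
\end{lemma}

Thus the sample covariance is as liberal, in the worst case, as any other
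statistic. Because $p_N\to p$, every lower bound on $s_\nu(\alpha)$ is
approached by its Monte Carlo test as $N\to\infty$.

Let $Q=-Q$ be a compact convex set with non-empty interior. Its packing
density $\delta(Q)$ is the supremum of the fractions of space covered by
non-overlapping translates of $Q$. The supremum is the same if only periodic
packings are allowed \citep[Chapter~1]{Rogers1964}. We put
$\kappa(Q)=2^d\delta(Q)$.

\begin{theorem}\label{T:pack}
Let $\nu$ be uniform on $Q$. For $0<\alpha<1$,
\[
  \frac{\kappa(Q)\,\alpha}{(1+2\alpha^{1/d})^d}
  \le s_\nu(\alpha)\le\kappa(Q)\,\alpha .
\]
In particular $s_\nu(\alpha)/\alpha\to\kappa(Q)$ as $\alpha\to0$. For every
null model, statistic and $N$, the minus correction satisfies
$\PP(p_N\le\alpha)\le\kappa(Q)\alpha$.
\end{theorem}

The proof splits the origins at which the test rejects into packings. It uses
greedy coloring \citep{Szekeres1968}. The link between colorings of geometric
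graphs and packing density is known from \citet{McDiarmid1999} and
\citet{Dumitrescu2010}.

\begin{proof}
Call a set \emph{separated} if $x-y\notin Q$ for any two of its points. If
$F\subset[0,L]^d$ is separated, the translates of $Q/2$ centered at the
points of $F+(L+R)\Z^d$ are disjoint. Hence
\begin{equation}\label{E:ML}
  \#F\le M_L:=\kappa(Q)(L+R)^d/|Q|.
\end{equation}

Let $p(x)=\nu\{v:T(x+v)\ge T(x)\}$ and $B=\{x\in[0,L]^d:p(x)\le\alpha\}$.
Now $p(x)$ is the ideal $p$-value of the pair $(\Phi,\Psi+x)$, which has the
same distribution as $(\Phi,\Psi)$. Therefore
\begin{equation}\label{E:EB}
  \E|B|=L^d\,\PP(p\le\alpha).
\end{equation}

Fix a realization with $|B|>0$ and put $\eta=\alpha|Q|/|B|$. Draw
$Y_1,\dots,Y_M$ independently and uniformly from $B$, and let
\[
  n_i=\#\{j\ne i:\ Y_j-Y_i\in Q,\ T(Y_j)\ge T(Y_i)\}.
\]
Given $Y_i$, this count is binomial with success probability at most
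$|Q|p(Y_i)/|B|\le\eta$. Let $\varepsilon>0$. By Hoeffding's inequality and
the union bound, for all large $M$ there is a draw of distinct points with
$n_i\le(\eta+\varepsilon)M$ for every $i$.

Go through these points in non-increasing order of $T$. Give $Y_i$ the first
color not yet used in $Y_i+Q$. At most $n_i$ colors are forbidden, so at most
$(\eta+\varepsilon)M+1$ colors are used in all. Each color class is
separated because $Q=-Q$. By \eqref{E:ML},
\[
  M\le\big((\eta+\varepsilon)M+1\big)M_L .
\]
Letting $M\to\infty$ and $\varepsilon\to0$ gives $\eta M_L\ge1$, that is,
$|B|\le\kappa(Q)\alpha(L+R)^d$. Insert this in \eqref{E:EB} and let
$L\to\infty$. This proves the upper bound, and (U) extends it to $p_N$.

For the lower bound let $\|\cdot\|_Q$ be the norm with unit ball $Q$. There
is a periodic set $Z$ with mutual $\|\cdot\|_Q$-distances at least $1$ whose
intensity $\lambda$ makes $\lambda|Q|$ as close to $\kappa(Q)$ as we wish.
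Put $t=\alpha^{1/d}$, and let $\tau$ be the indicator of $A=(1+2t)Z+tQ$.
Different translates of $tQ$ in $A$ are at distance at least $1$. Hence
$q_{1,\tau}(x)\le|tQ|/|Q|=\alpha$ for $x\in A$. Lemma~\ref{L:periodic} gives
$s_\nu(\alpha)\ge\av{\tau}=\lambda|Q|\alpha/(1+2t)^d$.
\end{proof}

\begin{remark}
We have $\kappa=2$ for an interval, $\kappa=2^d$ for a cube and
$\kappa=2\pi/\sqrt3\approx3.63$ for a disk. For a ball in $\R^3$, the
solution of the Kepler conjecture \citep{Hales2005} gives
$\kappa=8\pi/\sqrt{18}\approx5.92$. Finding the planar region $Q$ with the
smallest constant is exactly the problem of \citet{Reinhardt1934} on the
symmetric convex set that packs worst.
\end{remark}

\begin{remark}
For data on $\Z^d$, let $Q\subset\Z^d$ be a finite symmetric set of shifts
containing $o$. Coloring the lattice points themselves shows that
$\#\{v\in Q:T(v)\ge T(o)\}\le k$ has probability at most $k$ times the
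largest density of a separated subset of $\Z^d$. For $Q=\{-n,\dots,n\}$ this
is the bound of \citet{Harris2020}.
\end{remark}

\subsection{Paired correction}

The comparisons in \eqref{E:pair} do not come from a single ordering, so
greedy coloring no longer applies. They do form a kind of tournament, and few
players in a tournament can win nearly all their games. The same idea
underlies the jackknife+ of \citet{Barber2021}.

\begin{theorem}\label{T:pair}
For every null model, statistic, window $W$, number of shifts $N$ and
$\alpha\in(0,1)$, the paired $p$-value \eqref{E:pair} satisfies
\begin{itemize}
\item[(a)] $\PP(p_N\le\alpha)\le2\alpha$ if $\widehat\nu\ge0$;
\item[(b)] $\PP(p_N\le\alpha)\le2\kappa(Q)\alpha$ if $\nu$ is uniform on $Q$.
\end{itemize}
The same bounds hold for the ideal $p$-value.
\end{theorem}

\begin{proof}
Put
\[
  D(x,v)=T(\Phi,\Psi+x+v;W_v)-T(\Phi,\Psi+x;W_{-v}).
\]
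Then $D(x+v,-v)=-D(x,v)$. The ideal $p$-value of $(\Phi,\Psi+x)$ is
$p(x)=\nu\{v:D(x,v)\ge0\}$. With $B=\{x\in[0,L]^d:p(x)\le\alpha\}$,
equation \eqref{E:EB} holds again.

Fix a realization with $|B|>0$. The map $(x,v)\mapsto(x+v,-v)$ preserves the
measure $\mathrm{d}x\,\nu(\mathrm{d}v)$ and the set $\{x\in B,\ x+v\in B\}$,
and it changes the sign of $D$. So $D\ge0$ on at least half of this set, and
\begin{equation}\label{E:energy}
  J:=\int_B\nu(B-x)\dd x\le2\int_Bp(x)\dd x\le2\alpha|B| .
\end{equation}

(a) Extend the indicator of $B$ with period $L+R$ in each coordinate, and let
$c_\omega$ be its Fourier coefficients. No shift connects two different
copies of $B$. Parseval's identity therefore gives
\[
  J=(L+R)^d\sum_\omega|c_\omega|^2\,\widehat\nu(\omega)
  \ge(L+R)^d|c_o|^2=\frac{|B|^2}{(L+R)^d}.
\]
By \eqref{E:energy}, $|B|\le2\alpha(L+R)^d$.

(b) Draw $M$ uniform points from $B$ and join two of them if their difference
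lies in $Q$. By \eqref{E:energy}, a given pair is joined with probability
$|Q|J/|B|^2\le2\eta$, where $\eta=\alpha|Q|/|B|$. Some draw of distinct
points thus has mean degree at most $2\eta M$. By Tur\'an's theorem, a graph
with $M$ vertices and mean degree $\Delta$ has an independent set of size at
least $M/(\Delta+1)$. Hence $M/(2\eta M+1)\le M_L$ by \eqref{E:ML}. Letting
$M\to\infty$ gives $|B|\le2\kappa(Q)\alpha(L+R)^d$.

In both cases, use \eqref{E:EB}, let $L\to\infty$ and apply (U).
\end{proof}

\begin{remark}\label{R:design}
The condition $\widehat\nu\ge0$ holds if $v_i=u_i-u_i'$ with all $u_i,u_i'$
i.i.d. For such shifts, the special case of (a) concerning the minus
correction follows from \citet[Theorem~1]{Barber2026}.

To compare the amounts of data, let $W=[0,1]^2$ with shifts in
$[-1/3,1/3]^2$, as in \citet{Mrkvicka2021}. The minus correction works in a
window of area $1/9$. With $u_i,u_i'$ uniform on $[-1/6,1/6]^2$, the windows
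of the paired correction have area at least $4/9$, and $64/81$ on average.
\end{remark}

\begin{remark}
The paired test is consistent in the following sense. Let $(\Phi,\Psi)$ be a
jointly stationary ergodic pair of square-integrable fields. Suppose that
their cross-covariance at lag $v$ is smaller than at lag $o$ for $\nu$-almost
all $v$. Use the covariance statistic of Section~\ref{S:torus} in
$W=[0,L]^d$, with $\nu$ and $N$ fixed. By the mean ergodic theorem, the two
sides of each comparison converge in probability to the corresponding
cross-covariances. Hence $\PP(p_N=1/(N+1))\to1$ as $L\to\infty$.
\end{remark}

\subsection{Choice of the shift distribution}

We now return to the minus correction and show that neither the factor nor
the condition in Theorem~\ref{T:pair}(a) can be improved.

\begin{theorem}\label{T:two}
Let $d\ge2$ and $0<\alpha<1/2$. Then $s_\nu(\alpha)\ge2\alpha$, and equality
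holds if and only if $\widehat\nu(\omega)\ge0$ for all $\omega\in\R^d$.
\end{theorem}

The main step is a converse of \eqref{E:energy} for striped patterns. Its
hypothesis is a continuous form of the condition of \citet{Hakimi1965} for
orienting a graph with bounded out-degrees. We need more than an orientation,
namely an ordering, and the direction along the stripes supplies it. For a
unit vector $e$, let $\nu_e$ be the distribution of $e\cdot v$.

\begin{lemma}\label{L:stripes}
Let $d\ge2$ and $0<\alpha<1$, and let $\rho:\R\to[0,1]$ be Borel with period
$\ell$. Suppose that for every $\ell$-periodic Borel set $S\subset\R$ the
function $\rho_S=\rho\,\I_S$ satisfies
\begin{equation}\label{E:hall}
  \av{\rho_S\,(\nu_e*\rho_S)}\le2\alpha\av{\rho_S}.
\end{equation}
Then $s_\nu(\alpha)\ge\av{\rho}$.
\end{lemma}

\begin{proof}
Let $x$ be the coordinate along $e$ and $y$ a coordinate orthogonal to it.
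Nothing will depend on the other coordinates, so we may take $d=2$. Replace
$\rho$ by $\theta\rho$ with $0<\theta<1$. Then \eqref{E:hall} holds with
$2\theta\alpha$ in place of $2\alpha$.

Fix $H>0$, let $A_0=\R\times[0,H]$, and define
\[
  A_{n+1}=\Big\{(x,y)\in A_n:
  \int\rho(x+u)\,\I_{A_n}(x+u,y+w)\,\nu(\mathrm{d}u,\mathrm{d}w)\ge\alpha
  \Big\}.
\]
The integral is continuous in $(x,y)$ because $\nu$ has a density. So the
sets $A_n$ are closed, and they are $\ell$-periodic in $x$. We claim that
$A=\bigcap_nA_n$ is empty.

Let $S$ be the projection of $A$ on the $x$-axis, and let
$h(x)=\min\{y:(x,y)\in A\}$ for $x\in S$. The set $S$ is closed and $h$ is
lower semicontinuous. By dominated convergence, the inequality defining
$A_{n+1}$ holds on $A$ with $A$ in place of $A_n$. At the point $(x,h(x))$ it
implies
\begin{equation}\label{E:front}
  \alpha\le\int\rho_S(x+u)\,\I\big(w\ge h(x+u)-h(x)\big)\,
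  \nu(\mathrm{d}u,\mathrm{d}w),\qquad x\in S.
\end{equation}
Multiply by $\rho_S(x)$ and average over a period. The substitution
$(x,u,w)\mapsto(x+u,-u,-w)$ preserves the measure and the product
$\rho_S(x)\rho_S(x+u)$, and it reverses the inequality inside the indicator.
Equality there has measure zero. Consequently
\[
  \alpha\av{\rho_S}\le\tfrac12\av{\rho_S\,(\nu_e*\rho_S)}
  \le\theta\alpha\av{\rho_S}.
\]
Thus $\rho_S=0$ almost everywhere. Now \eqref{E:front} shows that $S$ is
empty, which proves the claim.

Put $\tau=n$ and $\tilde\rho(x,y)=\rho(x)$ on $A_n\setminus A_{n+1}$. Put
$\tau=\tilde\rho=0$ on $\R\times(H,H+R)$, and extend both functions with
period $H+R$ in $y$. On $A_n\setminus A_{n+1}$ the function
$q_{\tilde\rho,\tau}$ equals the integral in the definition of $A_{n+1}$, so
it is below $\alpha$. Lemma~\ref{L:periodic} gives
$s_\nu(\alpha)\ge\av{\rho}H/(H+R)$. Let $H\to\infty$ and $\theta\to1$.
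\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:two}]
The constant $\rho=2\alpha$ satisfies \eqref{E:hall}, so
$s_\nu(\alpha)\ge2\alpha$. If $\widehat\nu\ge0$, equality follows from
Theorem~\ref{T:pair}(a).

Suppose that $\widehat\nu$ takes a negative value. After a change of scale it
does so at a unit vector $e$. Put $b_j=\widehat\nu(je)$. Then $b_1<0$, and
$b_2<1$ because $\nu$ has a density. For small $\varepsilon>0$ let
\begin{align*}
  r(x)&=1+\varepsilon\cos x,\qquad\gamma=1+\varepsilon^2b_1/2<1,\\
  g(x)&=\frac{\varepsilon(1+b_1-\gamma)}{1-b_1}\cos x
       +\frac{\varepsilon^2b_1}{2(1-b_2)}\cos2x .
\end{align*}
Convolution with $\nu_e$ multiplies $\cos jx$ by $b_j$. Expanding both sides
shows that $r\,(\nu_e*r)-\gamma r=g-\nu_e*g$. Hence the function
$G(x,x')=r(x)r(x')+g(x')-g(x)$ satisfies
\[
  \int G(x,x+u)\,\nu_e(\mathrm{d}u)=\gamma\,r(x).
\]
Also $G\ge0$ for small $\varepsilon$, since $g=O(\varepsilon)$.

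Let $S$ be a $2\pi$-periodic Borel set and $r_S=r\,\I_S$. By the symmetry of
$\nu_e$, the term $g(x')-g(x)$ averages to zero over pairs of points of $S$.
Therefore
\[
  \av{r_S\,(\nu_e*r_S)}
  =\frac1{2\pi}\int_0^{2\pi}\!\!\int\I_S(x)\I_S(x+u)\,G(x,x+u)\,
   \nu_e(\mathrm{d}u)\dd x
  \le\gamma\av{r_S}.
\]
So $\rho=2\alpha r/\gamma$ satisfies \eqref{E:hall}. As $\alpha<1/2$, it
takes values in $[0,1]$ for small $\varepsilon$. Lemma~\ref{L:stripes} gives
$s_\nu(\alpha)\ge2\alpha/\gamma>2\alpha$.
\end{proof}

\begin{remark}
The necessity of $\widehat\nu\ge0$ is a spatial phenomenon. On the line, the
uniform distribution on an interval has $s_\nu(\alpha)\le2\alpha$ although
its characteristic function changes sign.
\end{remark}

\begin{remark}\label{R:five}
Lemma~\ref{L:stripes} also gives good bounds at conventional levels. Suppose
that $\nu_e$ is supported in $[-1,1]$ and has density at most $f$. Let $\rho$
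be the indicator of $[0,w]+(1+w)\Z$ with $w=2\alpha/f$. Then
$\nu_e*\rho\le2\alpha$ wherever $\rho=1$, so \eqref{E:hall} holds and
$s_\nu(\alpha)\ge2\alpha/(f+2\alpha)$. We can take $f=1/2$ for a square and
$f=2/\pi$ for a disk. Table~\ref{Tab} collects the results.
\end{remark}

\begin{table}[tb]
\centering\footnotesize
\begin{tabular}{|l||c|c|}\hline
Shift distribution & $\sup_\alpha s_\nu(\alpha)/\alpha$ & $s_\nu(0.05)$\\
\hline\hline
Uniform on a square & $4$ & between $0.166$ and $0.200$\\ \hline
Uniform on a disk & $2\pi/\sqrt3$ & between $0.135$ and $0.182$\\ \hline
Any $\nu$ with $\widehat\nu\ge0$ & $2$ & $0.100$\\ \hline
\end{tabular}
\caption{Worst-case size of the minus correction in the plane, for the ideal
$p$-value. The entries are the same for the sample covariance as for the
class of all scalar statistics.}
\label{Tab}
\end{table}

\section{Examples}\label{S:examples}

\subsection{Random field case}

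In the plane, the constant of Theorem~\ref{T:pack} cannot be lowered by
assuming that the fields are Gaussian.

\begin{theorem}\label{T:gauss}
Let $d=2$ and let $\nu$ be uniform on $Q$. Let $T$ be the sample covariance
on fixed distinct points $x_1,\dots,x_n\in W_c$, $n\ge2$, and suppose that
$(\Phi(x_1),\dots,\Phi(x_n))$ has a density. For every $\varepsilon>0$ there
are a stationary Gaussian field $\Psi$, independent of $\Phi$, and
$\alpha_0>0$ such that the minus correction satisfies
\[
  \PP(p_N\le\alpha)\ge(\kappa(Q)-\varepsilon)\,\alpha
\]
whenever $\alpha\le\alpha_0$ and $\alpha(N+1)$ is an integer.
\end{theorem}

\begin{proof}
For planar convex bodies, $\delta(Q)$ is attained by a lattice packing
\citep{Rogers1951}. Dilating slightly, we obtain a lattice $\Lambda$ with
$\Lambda\cap Q=\{o\}$ and $|Q|/\det\Lambda>\kappa(Q)-\varepsilon$. Let
$\xi_1,\xi_2$ be a basis of the dual lattice. Both properties survive small
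perturbations of $\Lambda$, so we may assume that
$\xi_j\cdot(x_1-x_2)\notin\Z$ for $j=1,2$. Put
\[
  \Psi(x)=\mathrm{Re}\sum_{j=1}^2\zeta_j\exp(2\pi\mathrm{i}\,\xi_j\cdot x),
\]
where the real and imaginary parts of $\zeta_1,\zeta_2$ are independent
standard normal variables. With $\bar\Phi$ the sample mean,
\begin{align*}
  T(v)&=\mathrm{Re}\sum_{j=1}^2\zeta_jc_j\exp(-2\pi\mathrm{i}\,\xi_j\cdot v),\\
  c_j&=\frac1{n-1}\sum_{k=1}^n(\Phi(x_k)-\bar\Phi)
       \exp(2\pi\mathrm{i}\,\xi_j\cdot x_k).
\end{align*}
Each $c_j$ is a non-zero linear function of the observed values of $\Phi$,
so $c_j\ne0$ almost surely. The arguments of $\zeta_1c_1$ and $\zeta_2c_2$
are independent, uniform, and independent of the moduli $a_j=|\zeta_jc_j|$.
Hence, given $a_1,a_2$,
\[
  T(v)=\tau(U+v),\qquad
  \tau(y)=a_1\cos(2\pi\xi_1\cdot y)+a_2\cos(2\pi\xi_2\cdot y),
\]
with $U$ uniform on a cell of $\Lambda$.

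The function $\tau$ is maximal exactly on $\Lambda$ and its level sets are
null. For small $t$ it therefore has an upper level set $E_t+\Lambda$ with
$|E_t|=t|Q|$, where $E_t$ shrinks to $\{o\}$ as $t\to0$. Since
$\Lambda\cap Q=\{o\}$ and $Q$ is compact, for small $t$ no shift in $Q$
connects two different copies of $E_t$. Then $U\in E_t+\Lambda$ implies
$p\le t$, and this event has conditional probability $t|Q|/\det\Lambda$.
Fatou's lemma gives
\[
  \liminf_{t\to0}\PP(p\le t)/t\ge|Q|/\det\Lambda>\kappa(Q)-\varepsilon,
\]
and (L) completes the proof.
\end{proof}

\begin{remark}
Exact periodicity is not essential. Let $C$ be the covariance function of
this $\Psi$, and replace it by
$(2+C(h))(1-|h^{(1)}|/L)_+(1-|h^{(2)}|/L)_+$. This covariance is non-negative
with bounded support, as in Theorem~1 of \citet{Mrkvicka2021}. A random
constant added to $\Psi$ does not change $T$, so $(T_0,\dots,T_N)$ converges
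in distribution to its former law as $L\to\infty$. The rejection region is
open. For fixed $N$ and $\alpha$, the lower bound thus persists for large
$L$, with $2\varepsilon$ in place of $\varepsilon$.
\end{remark}

\subsection{Point process case}

Theorems~\ref{T:pack} and~\ref{T:pair} apply to the cross $K$-function at one
distance and to the mean cross nearest-neighbor distance. For the latter, two
independently placed plantations are nearly the worst case.

Take $\Lambda$ as in the last proof, $\Phi=\Lambda+U$ and $\Psi=\Lambda+U'$,
with $U,U'$ independent and uniform on a cell. All points of $\Phi$ have the
same distance $\mathrm{dist}(U'-U+v,\Lambda)$ to $\Psi+v$. Suppose that $W_c$
contains a disk whose radius exceeds twice the covering radius of $\Lambda$.
Then at least one of these distances is uncensored, and the Kaplan--Meier
estimator puts all its mass on the common value. The test against attraction
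therefore has $T(v)=-\mathrm{dist}(U'-U+v,\Lambda)$. The last paragraph of
the proof of Theorem~\ref{T:gauss} applies unchanged and gives the same lower
bound.

The cross $K$-function is usually evaluated at $m$ distances and combined by
a global envelope test \citep{Myllymaki2017}. \citet{Mrkvicka2021} use $m=50$
and suggest that this step magnifies the lack of exchangeability. In the
worst case it does so drastically. For statistics $T^1,\dots,T^m$ with minus
correction, the ideal form of the two-sided rank envelope test is
\begin{align*}
  r(v)&=\min_j\min\big(\nu\{w:T^j(w)\ge T^j(v)\},\
                       \nu\{w:T^j(w)\le T^j(v)\}\big),\\
  p_{\mathrm{env}}&=\nu\{v:r(v)\le r(o)\}.
\end{align*}
The ranks $r(v)$ depend on the position of the shift region, so
Theorem~\ref{T:pack} does not apply to $p_{\mathrm{env}}$.

\begin{proposition}\label{P:env}
Let $\nu$ be uniform on a cube and let $m\ge8$. There are a null model and
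statistics $T^1,\dots,T^m$ for which $p_{\mathrm{env}}\le2/(m-3)$ almost
surely.
\end{proposition}

\begin{proof}
Scale the cube to $[-k,k]^d$ with $2k=m-3$. Let $\tau$ have period $m$ and
equal $1$ for $|x|<1/2$, $0$ for $1/2\le|x|\le k+1/2$, and $2$ for
$k+1/2<|x|\le m/2$. Let $U$ be uniform on $[0,m]$. Reading the stationary
field $\Psi(x)=(U-x^{(1)})\bmod m$ at one point, we can form the statistics
$T^j(v)=\tau(b_j+v^{(1)})$, where $b_j\in[-m/2,m/2)$ is $U-j$ modulo $m$.

We measure sets of shifts by their length in the first coordinate, which is
$2k$ times their probability. The set $\{T^j=0\}$ has length at least
$2k-3>1$. The set $\{T^j=2\}$ has length $\min(2,(|b_j|-1/2)_+)$. If
$|b_j|<3/2$, the set $\{T^j=1\}$ has length $1$.

Almost surely three of the $b_j$ are $u$, $u+1$ and $u-1$, where $|u|<1/2$,
and all others exceed $3/2$ in absolute value. The statistic with $b_j=u$
shows that $2kr(o)\le1$. A shift $v$ has $2kr(v)\le1$ only if it lies in
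$\{T^j=1\}$ with $b_j=u$, or in $\{T^j=2\}$ with $b_j=u\pm1$. These sets have
total length $1+(1/2+u)+(1/2-u)=2$.
\end{proof}

For $m=50$ the ideal 5\% envelope test then rejects with probability one. The
statistics here are artificial, and we do not claim the same for the cross
$K$-function.

\section{Discussion}\label{S:discussion}

Removing the cracks does not make a random shift test exact. What the minus
correction provides, for a scalar statistic, is a finite bound on the
liberality. For uniform shifts on a symmetric convex body, $\kappa(Q)$ is the
smallest multiplier that turns $p_N$ into a valid $p$-value for all null
models and all $N$. By the union bound, the same multiplier serves for
two-sided tests and for Bonferroni combinations. The models which approach
the bound are close to periodic on the scale of the shifts. Our results
therefore do not conflict with the near-nominal rejection rates that
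\citet{Mrkvicka2021} observed for exponential correlations.

When a guarantee is wanted, we suggest drawing each shift as a difference of
two i.i.d.\ vectors, using the paired correction and doubling the $p$-value.
This needs no mixing assumption, no variance formula and no rectangular
window. With the minus correction one can avoid the doubling by using the
dependent shifts $v_i=u_i-u_0$, which give exchangeable statistics
\citep{Besag1989,Ramdas2023}. The price is the eroded window and an outcome
that depends on the single vector $u_0$, however large $N$ is.

Two points remain open. For squares and disks we have found the best constant
but not the exact value of $s_\nu(\alpha)$ at a fixed level. We have also not
studied the finite-sample power of the paired correction, where the gain in
data has to be weighed against the doubling.

\appendix
\section{Reduction to periodic patterns}\label{A:lemma}

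\begin{proof}[Proof of Lemma~\ref{L:periodic}]
Let $\sigma$ be the supremum over $(\rho,\tau)$ in the lemma, and let
$\sigma'$ be the supremum of $\PP(p<\alpha)$ for the sample covariance.
Clearly $\sigma'\le s_\nu(\alpha)$. For a periodic $\tau$ put
$\beta(\tau)=\av{\I(q_{1,\tau}<\alpha)}$. We show that
\[
  s_\nu(\alpha)\le\sigma\le\sup_{\tau\text{ bounded}}\beta(\tau)\le\sigma'.
\]

\emph{First inequality.} Take any null model and statistic, and define $B$ as
in the proof of Theorem~\ref{T:pack}. By \eqref{E:EB}, which holds for every
$\nu$, some realization has $|B|\ge L^d\PP(p\le\alpha)$. Let $\tau$ be the
periodic extension of its function $T(\cdot)$ from $[0,L)^d$. Then
$q_{1,\tau}(x)=p(x)$ on $[R,L-R]^d$. Letting $L\to\infty$ gives
$\sigma\ge\PP(p\le\alpha)$.

\emph{Second inequality.} Fix $(\rho,\tau)$ and $0<\theta<1$. Passing to
$\arctan\tau$, we may assume that $\tau$ is bounded. Divide the period cell
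into $m^d$ congruent small cells. In each of them choose a Borel set whose
volume is the integral of $\theta\rho$ over that small cell, and let $A_m$ be
the periodic union of these sets. Then $\int\I_{A_m}f\to\int\theta\rho f$ for
continuous $f$ with compact support, and hence for all $f\in L^1(\R^d)$.
Since $\nu$ has a density, for every $x$
\[
  q_m(x):=\int\I_{A_m}(x+v)\,\I\big(\tau(x+v)\ge\tau(x)\big)\,
  \nu(\mathrm{d}v)\longrightarrow\theta\,q_{\rho,\tau}(x).
\]
Let $\tau_m=\tau$ on $A_m$ and $\tau_m=\inf\tau-1$ elsewhere. Then
$q_{1,\tau_m}=q_m$ on $A_m$. With $F=\{q_{\rho,\tau}\le\alpha\}$,
\[
  \beta(\tau_m)\ge\av{\I_{A_m}\I_F}-\av{\I_F\,\I(q_m\ge\alpha)}
  \longrightarrow\theta\av{\rho\,\I_F}.
\]
Now let $\theta\to1$.

\emph{Third inequality.} Let $x_1,\dots,x_n$ be the sampling points and
$\bar x$ their mean. Choose a unit vector $e$ such that the numbers
$a_k=e\cdot(x_k-\bar x)/(n-1)$ are not all zero. The function
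$c(\omega)=\sum_ka_k\exp(\mathrm{i}\,\omega\cdot x_k)$ is real-analytic and
not identically zero, so its zeros form a null set.

A bounded periodic $\tau$ is the almost everywhere limit of real
trigonometric polynomials $\tau_m$ with the same periods. A strict inequality
$\tau(x+v)<\tau(x)$ is eventually inherited by $\tau_m$ wherever both sides
converge. By Fatou's lemma, $\limsup q_{1,\tau_m}\le q_{1,\tau}$ almost
everywhere, and then $\liminf\beta(\tau_m)\ge\beta(\tau)$. So we may take
$\tau$ to be a trigonometric polynomial, without constant term.

Similarly, $\tau(y+Mv)\to\tau(y+v)$ as the matrix $M$ tends to the identity,
and this gives $\liminf\beta(\tau\circ M)\ge\beta(\tau)$. For almost every
$M$ the frequencies of $\tau\circ M$ avoid the zeros of $c$. We may thus
assume that
\[
  \tau(y)=\sum_\omega b_\omega\exp(-\mathrm{i}\,\omega\cdot y)
\]
is a finite sum with $c(\omega)\ne0$ in every term. The function
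$\psi(x)=\sum_\omega b_\omega\exp(\mathrm{i}\,\omega\cdot x)/c(\omega)$ is
real and satisfies $\sum_ka_k\psi(x_k-y)=\tau(y)$.

Let $U$ be uniform on a period cell and $U'$ uniform on $[0,L]$,
independently. Put
\[
  \Psi(x)=\psi(x-U),\qquad\Phi(x)=(e\cdot x+U')\bmod L .
\]
These fields are independent, bounded and stationary. With probability
tending to one as $L\to\infty$, we have $\Phi(x_k)-\bar\Phi=(n-1)a_k$ for all
$k$. On this event the sample covariance is $T(v)=\tau(U+v)$, so
$p=q_{1,\tau}(U)$. Hence $\PP(p<\alpha)\to\beta(\tau)$, and
$\beta(\tau)\le\sigma'$.
\end{proof}

\end{document}
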